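# Chebyshev Center-Based Direction Selection over Neighborhoods: Simultaneous Descent with Logarithmic Dependence on Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a physics-informed neural network (PINN) requires reducing several losses at once. Yoon, Bae, Ho-Nguyen and Lee update along the Chebyshev center of the dual cone of the loss gradients, in an $\ell_p/\ell_q$ geometry. For a $\beta$-smooth total loss with gap $\Delta$, they reach a Chebyshev radius of at most $\epsilon$, or a total gradient of norm at most $\delta$, in $2\beta\Delta/(\epsilon^2\delta^2)$ iterations. This bound is linear in $\beta$, and individual losses may increase. We let the Chebyshev problem use normalized gradients from a ball of radius $\rho$ around the iterate. The resulting method makes at most $2\Delta/(\rho\epsilon\delta)$ updates and can force every loss to decrease at every update. It uses $\tilde O(\Delta/(\rho\delta\epsilon^{1+\max\{2,q\}}))$ evaluations. Smoothness enters only through a logarithm, and no bound on the gradients is needed. A lower bound for randomized methods shows that this complexity is optimal up to the logarithm, for every $1<p<\infty$. The choice $\rho=\epsilon\delta/\beta$ recovers the earlier bound with its original stopping test. For larger $\rho$, or when every loss must decrease, the test refers to the ball, and we prove that neither gain is possible with the original test.

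## 1 Introduction

Physics-informed neural networks solve a partial differential equation (PDE) by fitting a network to the equation and to its boundary and initial data [1]. Each requirement contributes a loss. These losses differ greatly in scale, their gradients conflict, and the differential operator can make the training problem very stiff [2, 3].

Direction-selection methods respond to the first two difficulties by choosing an update in the dual cone of the loss gradients [3, 4]. Yoon et al. [5] choose the Chebyshev center of this cone. Their main theorem says that the method either stops at an approximately Pareto-stationary point or reduces the total gradient at the rate $O(1/\sqrt T)$. Stiffness remains costly, since the iteration count is proportional to the smoothness constant. Moreover, membership in the dual cone is a condition at a single point, so a step of positive length can still increase a loss.

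We address both issues by taking the Chebyshev center with respect to gradients from a neighborhood. The method tries a step of a prescribed length $\rho$. If the step fails, bisection finds a gradient on the trial segment that explains the failure. This gradient is normalized and added to the Chebyshev problem, whose optimal radius then shrinks by a definite amount.

Under the hypotheses of [5], the dependence on $\beta$ drops from linear to logarithmic. For fixed $\rho$ and $\epsilon$, the rate improves from $O(1/\sqrt T)$ to $O(\log T/T)$ in the number $T$ of evaluations. The price is a stopping test that uses gradients within distance $\rho$. We prove a matching lower bound for this test, and show that the order in [5] cannot be improved for the pointwise test. Finally, we recover both the bound of [5] and the known deterministic bound for Goldstein stationarity by choosing the parameters.

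## 2 Preliminaries

**Physics-informed neural networks.** A PINN with parameters $\theta\in\mathbb R^n$ has losses $\mathcal L_1,\dots,\mathcal L_m$, typically mean squared residuals. We treat them as arbitrary differentiable functions. Fix $1<p<\infty$ and $q=p/(p-1)$, and write
$$
\mathcal L=\sum_i\mathcal L_i,\qquad g_i=\nabla\mathcal L_i,\qquad \hat g_i=\frac{g_i}{\|g_i\|_p},\qquad S=\sum_i\|g_i\|_p\ \ge\ \|\nabla\mathcal L\|_p ,
$$
with $\hat g_i=0$ where $g_i=0$. Put $s=\max\{2,q\}$, with conjugate exponent $s'=\min\{2,p\}$. An *evaluation* returns all losses and their gradients at one point. As in [5], a function $F$ is *$\beta$-smooth* if, for all $\theta$ and $h$,
$$
F(\theta+h)\le F(\theta)+\nabla F(\theta)^\top h+\tfrac\beta2\|h\|_q^2 .
$$
The number $\Delta$ is any upper bound on $\mathcal L(\theta_0)-\mathcal L(\theta_t)$ along the iterates. For nonnegative losses, $\Delta=\mathcal L(\theta_0)$ will do.

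**Multi-objective perspectives on training PINNs.** Common descent directions are classical [6]. Dual-cone methods for PINNs include DCGD [3] and ConFIG [4]. For smooth nonconvex losses, the rate $O(1/\sqrt T)$ is known for multi-objective steepest descent [7] and for a class of non-conflicting aggregation rules [8]. These bounds depend polynomially on a smoothness constant.

**Chebyshev centers of the dual cone.** The rule of [5] maximizes $\min_i\hat g_i(\theta)^\top v$ over $\|v\|_q\le1$. For $p=2$ this is the central descent direction of Oliveira and Takahashi [9]. A point is *$\epsilon$-Pareto-stationary* if the optimal value is at most $\epsilon$. The theorem of [5] assumes that $\mathcal L$ is $\beta$-smooth. It states that their method either stops at such a point or satisfies
$$
\min_{0\le t<T}\|\nabla\mathcal L(\theta_t)\|_p^2\le\frac{2\beta\Delta}{\epsilon^2T}. \tag{1}
$$

**Gradients from a neighborhood.** Goldstein [10] introduced descent based on the convex hull of the gradients in a ball. For one $G$-Lipschitz function in Euclidean space, randomized methods find a ball of radius $\rho$ whose hull contains a vector of norm at most $\gamma$ in $O(G^2\Delta/(\rho\gamma^3))$ queries [11, 12]. This order is optimal for stochastic gradients [13], and the upper bound extends to constrained problems [14]. Jordan et al. [15] obtain it deterministically by bisection, with an extra factor logarithmic in the smoothness constant. Gebken and Peitz [16] enlarge a set of gradients by bisection for several objectives. Our inner loop follows [15, 16]. The differences are the normalization, which removes $G$, the $\ell_p$ geometry, and the matching lower bound with exact gradients.

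## 3 Methodology

### 3.1 Chebyshev center of the dual cone over a neighborhood

We first extend the stopping test of [5] to a ball.

**Definition 3.1.** A point $\theta$ is *$(\rho,\epsilon)$-Pareto-stationary* if some convex combination of the vectors $\hat g_i(x)$, with $1\le i\le m$ and $\|x-\theta\|_q\le\rho$, has $\ell_p$ norm at most $\epsilon$.

By the duality in Proposition 3.3, the case $\rho=0$ is $\epsilon$-Pareto stationarity. For every $\rho$, the definition is unchanged when the losses are multiplied by positive constants.

**Remark 3.2.** Let $\theta$ be $(\rho,\epsilon)$-Pareto-stationary. If each $g_i$ is $\beta_i$-Lipschitz from $\ell_q$ to $\ell_p$, then $\|\hat g_i(x)-\hat g_i(\theta)\|_p\le2\beta_i\rho/\|g_i(\theta)\|_p$ on the ball. Hence $\theta$ passes the pointwise test with tolerance $\epsilon+2\rho\max_i\beta_i/\|g_i(\theta)\|_p$.

If instead the losses are convex, fix any $z$ and average $\hat g_i(x)^\top(x-z)$ over the convex combination. This gives an index $i$ and a point $x$ in the ball with
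$$
\mathcal L_i(x)-\mathcal L_i(z)\le(\epsilon\|\theta-z\|_q+\rho)\,\|g_i(x)\|_p ,
$$
a form of approximate weak Pareto optimality that needs no smoothness.

The method keeps a finite set $U$ in the unit ball of $\ell_p$ and selects its direction by
$$
\max_{v,r}\ r\quad\text{s.t.}\quad u^\top v\ge r\ \ (u\in U),\qquad\|v\|_q\le1. \tag{P}
$$
For $U=\{\hat g_1(\theta),\dots,\hat g_m(\theta)\}$ this is the problem of [5].

### 3.2 Dual formulation and enlargement of the gradient set

The duality and recovery formulas of [5] hold for every such $U$.

**Proposition 3.3.** The optimal value $r$ of (P) equals
$$
\min\{\|w\|_p:\ w\in\operatorname{conv}U\}. \tag{D}
$$
If $r>0$ and $w$ solves (D), then $v=\operatorname{sgn}(w)\odot|w|^{p-1}/\|w\|_p^{p-1}$ solves (P) and $\|v\|_q=1$.

Adding a vector that is poorly aligned with $v$ reduces $r$ by an amount independent of $n$ and $m$. The calculation is that of greedy convex approximation in $\ell_p$ [17].

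**Proposition 3.4.** There is a constant $A_p\ge1$, equal to $64(p-1)$ for $p\ge2$, with the following property. Let $r>0$ and $v$ be as in Proposition 3.3. If $\|u\|_p\le1$ and $u^\top v\le3r/4$, then the optimal value $r_+$ for $U\cup\{u\}$ satisfies
$$
r_+^{-s}\ge r^{-s}+1/A_p .
$$

A failed step supplies such a vector.

**Proposition 3.5.** Let $a>0$ and $\|v\|_q=1$, and suppose that $F(\theta-\rho v)>F(\theta)-\rho a/2$. If $F$ is continuously differentiable or $\beta$-smooth, bisection finds a point $x$ between $\theta$ and $\theta-\rho v$ with $\nabla F(x)^\top v\le3a/4$. In the $\beta$-smooth case it uses at most $\lceil\log_2(2\beta\rho/a)\rceil_+$ further evaluations.

The user chooses a set $I\subseteq\{1,\dots,m\}$ of *protected* losses, which must decrease at every update. The method *monitors* the total loss and the protected losses. To each monitored function $F$ we attach a tolerance $\delta_F$ and a gradient size $S_F$:
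$$
(\delta_F,S_F)=(\delta,S)\ \text{ for }F=\mathcal L,\qquad(\delta_F,S_F)=(\tau,\|g_i\|_p)\ \text{ for }F=\mathcal L_i,\ i\in I .
$$
The floor $\tau$ guards against division by a vanishing gradient. It enters the complexity only through a logarithm.

**Algorithm 1 (Chebyshev center-based direction search over a neighborhood).**

*Input:* $\theta_0$; $p$; $\rho,\delta,\tau>0$; $\epsilon\in(0,1)$; $I$. For $t=0,1,\dots$:

1. Set $U=\{\hat g_1(\theta_t),\dots,\hat g_m(\theta_t)\}$.
2. Solve (D). If $r\le\epsilon$, return $\theta_t$. Otherwise recover $v$.
3. If $F(\theta_t-\rho v)\le F(\theta_t)-\rho r\delta_F/2$ for every monitored $F$, set $v_t=v$ and $\theta_{t+1}=\theta_t-\rho v_t$, and proceed to the next $t$.
4. Otherwise take an $F$ that fails this test, and find $x$ by Proposition 3.5 with $a=r\delta_F$. Add $\nabla F(x)/\max\{\delta_F,S_F(x)\}$ to $U$ and go to step 2.

### 3.3 Convergence analysis

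The following theorem is the main result. Algorithm 1 is given neither $\Delta$ nor any smoothness constant.

**Theorem 3.6.** Suppose the losses are differentiable, and each monitored function $F$ is continuously differentiable or $\beta_F$-smooth.

1. Algorithm 1 stops after at most $2\Delta/(\rho\epsilon\delta)$ updates. It performs step 4 at most $A_p\epsilon^{-s}$ times per iterate.
2. Every update satisfies $\hat g_i(\theta_t)^\top v_t>\epsilon$ for all $i$. It strictly decreases $\mathcal L$ and every protected loss.
3. The returned point $\theta$ satisfies at least one of the following:
   - (a) $\theta$ is $(\rho,\epsilon)$-Pareto-stationary;
   - (b) some evaluated point $x$ with $\|x-\theta\|_q\le\rho$ has $\sum_i\|g_i(x)\|_p\le\delta$;
   - (c) some evaluated point $x$ with $\|x-\theta\|_q\le\rho$ has $\|g_i(x)\|_p\le\tau$ for an index $i\in I$.
4. If every monitored $F$ is $\beta_F$-smooth, the number of evaluations is at most
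$$
A_p\,\epsilon^{-s}\Bigl(1+\frac{2\Delta}{\rho\epsilon\delta}\Bigr)\Bigl(3+\max_F\Bigl\lceil\log_2\frac{2\beta_F\rho}{\epsilon\delta_F}\Bigr\rceil_+\Bigr). \tag{2}
$$

For $I=\emptyset$, outcome (c) cannot occur, and part 4 uses exactly the hypotheses of [5]. With $\rho$ and $\epsilon$ fixed, the cost is then $O(\delta^{-1}\log(\beta/\delta))$, compared with $O(\beta\delta^{-2})$ in (1). For $I=\{1,\dots,m\}$, each iterate strictly dominates all earlier ones.

The powers of $\Delta$, $\rho$, $\delta$ and $\epsilon$ in (2) are optimal.

**Theorem 3.7.** For every $1<p<\infty$ there are $c,C>0$ with the following property. Let $\rho,\delta>0$, $0<\epsilon\le c$ and $\Delta\ge C\rho\delta$. In some dimension $n$ there is a random pair of losses such that:

- $\mathcal L(0)-\inf\mathcal L\le\Delta$;
- $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L$ are $\beta$-smooth with $\beta=(\delta/\rho)\bigl(\Delta/(\rho\delta\epsilon)\bigr)^C$;
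- a step from $\theta$ to $\theta-d$ with $g_2(\theta)^\top d\ge0$ never increases $\mathcal L_2$.

Moreover, let any randomized method make at most
$$
\frac{c\,\Delta}{\rho\,\delta\,\epsilon^{1+s}}
$$
evaluations, at arbitrary points. With probability at least $1/2$, no evaluated point $\theta$ with $\mathcal L_2(\theta)\le\mathcal L_2(0)$ satisfies (a), (b) or (c), for any $\tau\le\delta$.

The bound therefore applies to every method that starts at $0$ and updates within the dual cone, and to every method whose output worsens no loss. On these instances, (2) with $I=\emptyset$ or $\tau=\delta$ exceeds it only by a factor $O(\log(\Delta/(\rho\delta\epsilon)))$.

## 4 Comparative analysis

### 4.1 Comparison with pointwise direction selection

**DualChebyshev.** For a small enough radius, Algorithm 1 uses the directions and the stopping test of [5] until the gradients are small.

**Corollary 4.1.** Let $0<\alpha\le1$, and suppose that for all $\theta$ and $h$,
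$$
\mathcal L(\theta+h)\le\mathcal L(\theta)+\nabla\mathcal L(\theta)^\top h+\tfrac\beta2\|h\|_q^{1+\alpha}.
$$
Run Algorithm 1 with $I=\emptyset$ and $\rho=(\epsilon\delta/\beta)^{1/\alpha}$. Within $2\beta^{1/\alpha}\Delta/(\epsilon\delta)^{1+1/\alpha}$ updates, at one evaluation each, it reaches an iterate that is $\epsilon$-Pareto-stationary or has $\sum_i\|g_i\|_p\le\delta$.

For $\alpha=1$ this is the iteration count given by (1), with the same constant.

**Limits of the pointwise test.** Neither the logarithmic dependence on $\beta$ nor simultaneous descent is available with the pointwise test.

**Proposition 4.2.** Let $p=m=2$ and $\epsilon\le1/4$. Consider randomized methods that, with probability greater than $1/2$, evaluate a point $\theta$ with $\mathcal L_2(\theta)\le\mathcal L_2(0)$ that is $\epsilon$-Pareto-stationary or has $\|\nabla\mathcal L(\theta)\|_2\le\delta$.

1. If $\delta^2\le\beta\Delta/16$, they need $\Omega(\beta\Delta/(\epsilon^2\delta^2))$ evaluations on some $\beta$-smooth total loss with gap at most $\Delta$. On this instance, dual-cone updates never increase $\mathcal L_2$.
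2. If $\delta<1/4$, no finite number of evaluations suffices over all dimensions and all instances in which $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L$ are $1$-smooth and the gap is at most $1$.

Part 1 shows that (1) has the optimal order among dual-cone methods. Part 2 shows that no method that protects every loss can satisfy a bound of the form (1).

### 4.2 Comparison with Goldstein-type methods

The methods of [11, 12, 15] assume bounded gradients and use an unnormalized test. Algorithm 1 also meets that test.

**Corollary 4.3.** Suppose every $\mathcal L_i$ is $\beta$-smooth and $\|g_i\|_p\le G$ everywhere. For $0<\gamma<G$, run Algorithm 1 with all losses protected, $\epsilon=\gamma/G$, $\delta=mG$ and $\tau=G$. It returns a point whose $\rho$-ball contains loss gradients with a convex combination of norm at most $\gamma$. The number of evaluations is
$$
O_p\Bigl(\bigl(1+\tfrac{\Delta}{m\rho\gamma}\bigr)\,(G/\gamma)^s\,\log\bigl(2+\tfrac{\beta\rho}{\gamma}\bigr)\Bigr).
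$$

For $m=1$ and $p=2$ this is the order obtained in [15]. Theorem 3.6 also applies when the gradients are unbounded.

## 5 Conclusions

Taking the Chebyshev center over a neighborhood makes the number of updates independent of smoothness and lets every loss decrease at every update. The number of evaluations is optimal up to a logarithm for each $1<p<\infty$. Its exponent in $1/\epsilon$ is $3$ for $p\ge2$ and $1+q$ for $p<2$, which bears on the question in [5] about the role of $p$.

These gains rely on the neighborhood test, as Proposition 4.2 shows. We do not know whether the logarithm in (2) is necessary. The analysis assumes exact evaluations, and we have not tested the method on PINN benchmarks.

## Appendix A. Additional detail and proofs for Section 3

### A.1 Proof of Proposition 3.3

Let $w$ solve (D). By Hölder's inequality, every $v$ with $\|v\|_q\le1$ has $\min_{u\in U}u^\top v\le w^\top v\le\|w\|_p$. If $w=0$, then $v=0$ attains this bound.

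Otherwise the stated $v$ is the gradient of $\|\cdot\|_p$ at $w$, so $\|v\|_q=1$ and $v^\top w=\|w\|_p$. Optimality of $w$ gives $v^\top(u-w)\ge0$ for all $u\in U$. Hence $v$ attains the bound. ∎

### A.2 Proof of Proposition 3.4

Put $C_p=p-1$ for $p\ge2$ and $C_p=2$ for $p<2$. For all $h$,
$$
\|w+h\|_p^{s'}\le r^{s'}+s'r^{s'-1}v^\top h+C_p\|h\|_p^{s'}.
$$
For $p\ge2$, this holds because the second derivative of $\|\cdot\|_p^2$ in the direction $h$ is at most $2(p-1)\|h\|_p^2$. For $p<2$, it follows coordinatewise, because $t\mapsto\operatorname{sgn}(t)|t|^{p-1}$ is $(p-1)$-Hölder with constant $2$.

Let $a=\bigl(s'/(8\cdot2^{s'}C_p)\bigr)^{s-1}$, $t=ar^s\le1$ and $h=t(u-w)$. Then $v^\top h\le-tr/4$ and $\|h\|_p\le2t$. The choice of $a$ gives $C_p(2t)^{s'}=s'tr^{s'}/8$. Since $w+h\in\operatorname{conv}(U\cup\{u\})$,
$$
r_+^{s'}\le r^{s'}(1-s't/8)\le r^{s'}(1-t/8)^{s'} .
$$
Therefore $r_+^{-s}\ge r^{-s}(1+st/8)=r^{-s}+sa/8$. Take $A_p=8/(sa)$. It is at least $1$ because $a\le16^{1-s}$. ∎

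### A.3 Proof of Proposition 3.5

Let $\varphi(t)=F(\theta-tv)$. Its average slope on $[0,\rho]$ exceeds $-a/2$. Given the current interval $[t_1,t_2]$, stop if $\varphi'(t_1)\ge-3a/4$ and return $x=\theta-t_1v$. Otherwise evaluate at the midpoint and keep a half with the larger average slope. The average slope always exceeds $-a/2$.

If $\varphi'$ is continuous, it is uniformly continuous on $[0,\rho]$, so the mean value theorem forces termination. If $F$ is $\beta$-smooth, then
$$
\varphi'(t_1)>-a/2-\beta(t_2-t_1)/2 ,
$$
and the search stops once $t_2-t_1\le a/(2\beta)$. ∎

### A.4 Proof of Theorem 3.6

**Step 1: Work at one iterate.** The vector $u$ added in step 4 has $\|u\|_p\le1$, since $\|\nabla F\|_p\le S_F$. It has $u^\top v\le3r/4$, since $\nabla F(x)^\top v\le3r\delta_F/4$ and the denominator is at least $\delta_F$.

Initially $r\le1$, and step 4 is performed only when $r>\epsilon$. If it is performed $E\ge1$ times, Proposition 3.4 gives $1+(E-1)/A_p<\epsilon^{-s}$. Thus $E\le A_p\epsilon^{-s}$.

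**Step 2: Updates.** The set $U$ contains every $\hat g_i(\theta_t)$, so $\hat g_i(\theta_t)^\top v_t\ge r>\epsilon$. An update lowers each monitored $F$ by more than $\rho\epsilon\delta_F/2$. Taking $F=\mathcal L$ bounds the number of updates by $2\Delta/(\rho\epsilon\delta)$. This proves parts 1 and 2.

**Step 3: The returned point.** Suppose that (b) and (c) fail. Every element of the final set $U$ is then of the form $\hat g_i(x)$ or
$$
\frac{\nabla\mathcal L(x)}{S(x)}=\sum_i\frac{\|g_i(x)\|_p}{S(x)}\,\hat g_i(x),
$$
with $\|x-\theta\|_q\le\rho$. The solution of (D) is therefore a convex combination of normalized gradients from the ball. Its norm is at most $\epsilon$, which gives (a).

**Step 4: Evaluations.** Let $\Lambda$ be the maximum in (2). Each iterate needs one evaluation at $\theta_t$, at most $E+1$ at trial points, and at most $E\Lambda$ in bisections. The total is at most $A_p\epsilon^{-s}(\Lambda+3)$. There are at most $1+2\Delta/(\rho\epsilon\delta)$ iterates. ∎

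### A.5 Proof of Theorem 3.7

We use a chain of mirrored gates, as in [18], and make each link slow to cross, as is done with noise in [19]. Here each link is a block of hidden variables that are revealed one at a time, as in [20]. The block enters through a smoothed median, which stays bounded until the gate of the block is fully on. All constants depend only on $p$. Steps 1–5 use the $\ell_s$ norm for points and the $\ell_{s'}$ norm for gradients.

**Step 1: The chain.** Let $k\ge3$ be odd, $N\ge1$ and $\lambda=k^{-1/s}$. Write $\langle\cdot\rangle$ for the average over $j=1,\dots,k$. Let $\sigma$ be the continuous function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\sigma'(t)$ proportional to $(t(1-t))^{s-1}$ on $[0,1]$. The $(s-1)$-th roots of $\sigma$, $1-\sigma$ and $\sigma'$ are bounded and Lipschitz.

Put $\phi(t)=\sigma(t-1)$ and $\psi(t)=\sigma(8t-1)$. For $z\in\mathbb R^k$ define the gates
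$$
B^\pm=\langle\phi(\pm z_j)\rangle,\qquad H^\pm=\psi(B^\pm),\qquad H=1-(1-H^+)(1-H^-).
$$

Let $h(t)=(3t-t^3)/2$ on $[-1,1]$ and $h(t)=\operatorname{sgn}t$ elsewhere. Put $\eta=1/(16k)$ and $o_j=8j\eta$. Define the smoothed median $\mu(z)$ by
$$
\sum_{j=1}^kh(t_j)=0,\qquad t_j=\frac{z_j+o_j-\mu}{\eta}.
$$
The sum is continuous and nonincreasing in $\mu$, and it runs from $k$ to $-k$. Since $k$ is odd, any root has an index $j$ with $|h(t_j)|\le1-1/k$. For this index $|t_j|\le1-1/k$, so $h'(t_j)\ge1/k$. Hence the root is unique, and
$$
\partial_j\mu=h'(t_j)\Big/\sum_lh'(t_l).
$$
Thus $\nabla\mu$ is a probability vector, and $\mu$ is $1$-Lipschitz in $\ell_\infty$. Since the denominator is at least $1/k$, the gradient $\nabla\mu$ has a Lipschitz constant polynomial in $k$.

If $H<1$, fewer than $k/4$ coordinates are at least $2$, and fewer than $k/4$ are at most $-2$. Consequently,
$$
H<1\ \Longrightarrow\ |\mu|<3. \tag{3}
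$$

For $x=(x^1,\dots,x^N)\in(\mathbb R^k)^N$, a subscript $b$ denotes evaluation at $z^b=x^b/\lambda$. Note that $\langle|z^b_j|^s\rangle=\|x^b\|_s^s$. With $H_0=1$, set
$$
f(x)=-\lambda\sum_{b=1}^N\Bigl[H_{b-1}(1-H_b)\,\mu_b+7(H_b^+-H_b^-)\Bigr].
$$
By (3), $|f|\le10\lambda N$, and $\nabla f$ is bounded and Lipschitz with constants polynomial in $N$ and $k$.

**Step 2: A descent direction for a whole ball.** Differentiation gives
$$
-\nabla_{x^b}f=H_{b-1}(1-H_b)\nabla_z\mu_b+\kappa_b^+\nabla_zH_b^+-\kappa_b^-\nabla_zH_b^- ,
$$
where
$$
\kappa_b^\pm=7\pm(1-H_b^\mp)\bigl[(1-H_{b+1})\mu_{b+1}-H_{b-1}\mu_b\bigr].
$$
The term with index $N+1$ is omitted. If $\nabla_zH_b^\pm\neq0$, then $H_b^\pm<1$, so either $H_b^\mp=1$ or $H_b<1$. In both cases $\kappa_b^\pm\in[1,13]$, by (3).

The vectors $\nabla_z\mu_b$, $\nabla_zH_b^+$ and $-\nabla_zH_b^-$ are nonnegative. Hence $-\nabla f\ge0$ coordinatewise, and
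$$
a_b\le\|\nabla_{x^b}f\|_1\le13a_b,\qquad a_b:=H_{b-1}(1-H_b)+\sum_\pm\psi'(B_b^\pm)\langle\phi'(\pm z_j^b)\rangle. \tag{4}
$$

Put $e_b=a_b^{1/(s-1)}$. We claim that there is a constant $K\ge1$, independent of $N$ and $k$, such that
$$
\|e(x)-e(\bar x)\|_s\le K\|x-\bar x\|_s. \tag{5}
$$
Consider the nonnegative functions whose $(s-1)$-th roots are bounded and Lipschitz, uniformly in $k$. This class is closed under products, and under sums by Minkowski's inequality. It contains $H_b^\pm$, $1-H_b^\pm$ and $\psi'(B_b^\pm)$, because $B_b^\pm$ is Lipschitz in $x^b$ uniformly in $k$. It therefore contains $H_b=H_b^++(1-H_b^+)H_b^-$ and $1-H_b$.

The class also contains $\langle\phi'(\pm z_j^b)\rangle$. Indeed, the root of this function is the averaged $\ell_{s-1}$ norm of a coordinatewise Lipschitz map, and that norm is at most the averaged $\ell_s$ norm. So $a_b$ lies in the class. Since it depends only on $x^{b-1}$ and $x^b$, summing $s$-th powers gives (5).

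Let $\rho_0=1/(16K)$, and suppose that $H_N(\bar x)=0$. Some $b$ has $H_{b-1}\ge1/2>H_b$ at $\bar x$. Hence $E:=\|e(\bar x)\|_s\ge1/4$. Let $v$ have all entries of block $b$ equal to $\lambda e_b(\bar x)/E$, so that $\|v\|_s=1$.

For $\|x-\bar x\|_s\le\rho_0$, (5) gives $\|e(x)-e(\bar x)\|_s\le E/4$. Also $\sum_ba_be_b=\|a\|_{s'}\|e\|_s$ at every point. By (4) and Hölder's inequality,
$$
-\nabla f(x)^\top v\ge\frac\lambda E\sum_ba_b(x)e_b(\bar x)\ge\frac\lambda E\|a(x)\|_{s'}\Bigl(\|e(x)\|_s-\frac E4\Bigr)\ge\frac\lambda2\|a(x)\|_{s'} .
$$
Moreover, $\|a(x)\|_{s'}=\|e(x)\|_s^{s-1}\ge(3/16)^{s-1}$ and $\|\nabla f(x)\|_{s'}\le13\|a(x)\|_{s'}$. So for a constant $c_1\in(0,1/52]$,
$$
-\nabla f(x)^\top v\ge c_1\lambda\bigl(1+\|\nabla f(x)\|_{s'}\bigr)\qquad\text{whenever }\|x-\bar x\|_s\le\rho_0. \tag{6}
$$

**Step 3: Hiding the variables.** Split the coordinates of $\xi\in\mathbb R^{Nkd}$ into $Nk$ groups of size $d$, one for each variable $x_j^b$. Read $x_j^b$ from a uniformly random coordinate of its group, independently across groups. We now regard $f$ as a function of $\xi$. Inequality (6) still holds, with $v$ extended by zeros.

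To make distant queries uninformative, let $\nu=\|\xi\|_s$, $\omega(t)=1-\sigma(t-2)$ and $\Phi(t)=\int_0^t\sigma(u-1)\,du$. With $R=C_1N/\lambda$ for a large constant $C_1$, put
$$
\tilde f=\omega(\nu/R)\,f+R\,\Phi(\nu/R).
$$
Then $\tilde f\ge-10\lambda N$, and $\tilde f$ does not involve $f$ where $\nu>3R$. The second derivative of $\nu$ in a unit direction lies in $[0,(s-1)/\nu]$. Hence $\tilde f$ is smooth with a constant polynomial in $N$ and $k$, independent of $d$.

Call $\bar\xi$ *good* if $H_N(\bar\xi)=0$ or $\nu(\bar\xi)>3R+1$. We claim that every good point has a vector $V$ with $\|V\|_s\le1$ such that, with $c_2=c_1/8$,
$$
-\nabla\tilde f(\xi)^\top V\ge c_2\lambda\bigl(1+\|\nabla\tilde f(\xi)\|_{s'}\bigr)\qquad\text{whenever }\|\xi-\bar\xi\|_s\le\rho_0. \tag{7}
$$
Write $\bar\nu=\nu(\bar\xi)$. If $\bar\nu\le R/2$, then $\tilde f=f$ on the ball and $V=v$ works.

Otherwise let $4V=v-3\bar\xi/\bar\nu$. If $\bar\nu>3R+1$ we take $v=0$; in that case $\omega=0$ on the ball. We have $\nabla\tilde f=\omega\nabla f+\zeta\nabla\nu$, where $\zeta=\Phi'+\omega'f/R$. For large $C_1$, three facts hold on the ball.

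- Since $\omega'\ne0$ only where $\Phi'=1$, we have $\zeta\ge\Phi'/2\ge0$ and $\omega+2\zeta\ge1$.
- Since $\|\nabla\nu\|_{s'}=1$ and $\nabla\nu(\xi)^\top\bar\xi\ge\bar\nu-2$, we have $-\nabla\nu^\top(4V)\ge1$.
- By (3), $\nabla f(\xi)$ is supported on variables with $|z_j^b|\le4$. Hence $|\nabla f(\xi)^\top\bar\xi|\le5N\|\nabla f\|_{s'}$, and so $3|\nabla f^\top\bar\xi|/\bar\nu\le c_1\lambda\|\nabla f\|_{s'}/2$.

Together with (6), these give
$$
-\nabla\tilde f^\top(4V)\ge\frac{c_1\lambda}2\,\omega\,(1+\|\nabla f\|_{s'})+\zeta\ge\frac{c_1\lambda}2\bigl(\omega+2\zeta+\omega\|\nabla f\|_{s'}+\zeta\bigr).
$$
This proves (7).

**Step 4: The first $Nk/8$ queries are good.** Consider a simulated oracle that maintains a set of *revealed* variables, initially empty. A query with $\nu>3R+1$ is answered directly and reveals nothing.

At any other query, call block $b$ *open* if $b=1$ or if block $b-1$ already has more than $k/8$ revealed variables. For each open block, let $\mu_b^\circ$ be its smoothed median with the unrevealed variables set to zero. Reveal the unrevealed variable $j$ with $|o_j-\mu_b^\circ|\le3\eta$, if there is one. There is at most one, since the offsets are $8\eta$ apart. Then answer using the value and gradient of $f$ with all remaining unrevealed variables set to zero.

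This answer is correct provided that every variable unrevealed before the query has $|z_j^b|<\eta$. To see this, let those variables range over $(-\eta,\eta)$.

- The gates and their gradients do not change, because $\phi$ vanishes on $(-\infty,1]$.
- If block $b$ is not open, then $B_{b-1}^\pm\le1/8$. So $H_{b-1}^\pm$ and their gradients vanish, and $\mu_b$ does not enter the answer.
- If block $b$ is open, then $|\mu_b-\mu_b^\circ|<\eta$. Each variable that remains unrevealed has $|t_j|>1$, so it affects neither $\mu_b$ nor $\nabla\mu_b$.

The simulated answers depend only on the positions of the revealed variables. Given the history, the other positions are therefore still uniform. A query with $\nu\le4R$ has at most $(4R/(\lambda\eta))^s$ coordinates of magnitude at least $\lambda\eta$. By a union bound, the proviso fails within $Nk/8$ queries with probability at most
$$
(Nk)^2\bigl(4R/(\lambda\eta)\bigr)^s/d .
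$$
We choose $d$ so that this is at most $1/2$. Outside this event, the true and simulated runs coincide.

A query reveals at most one variable in each open block. By induction on $b$, block $b$ has at most $k/8$ revealed variables during the first $bk/8$ queries. Taking $b=N$ shows that, with probability at least $1/2$, the first $Nk/8$ queries are all good.

**Step 5: The two losses.** Let $\chi(y)=y$ for $y\ge-1$ and $\chi(y)=e^{y+1}-2$ for $y<-1$. For $\theta=(\xi,y)$ define
$$
\mathcal L_1=\tilde f(\xi)+2\chi(y),\qquad\mathcal L_2=-\chi(y).
$$
The total loss has gap at most $20\lambda N+2$. Since $\chi'>0$, a step from $\theta$ to $\theta-h$ with $g_2^\top h\ge0$ does not decrease $y$, so it does not increase $\mathcal L_2$. Also, $\mathcal L_2(\theta)\le\mathcal L_2(0)$ means that $y\ge0$.

Let $\bar\xi$ be good and $\bar y\ge0$. On the $\rho_0$-ball around $(\bar\xi,\bar y)$ we have $g_1=(\nabla\tilde f,2)$ and $g_2=(0,-1)$, both of norm at least $1$. The vector $D=(-V,-c_2\lambda/4)$ has $\|D\|_s\le2$. By (7), $g_i^\top D\ge(c_2\lambda/4)\|g_i\|_{s'}$ throughout the ball, for $i=1,2$. Hence any loss gradients $u_1,u_2,\dots$ from the ball and any weights $w_j\ge0$ satisfy
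$$
\Bigl\|\sum_jw_ju_j\Bigr\|_{s'}\ge\frac{c_2\lambda}8\sum_jw_j\|u_j\|_{s'}. \tag{8}
$$

**Step 6: Change of norm and scaling.** If $p\le2$, then $(s',s)=(p,q)$ and the norms are already the right ones.

If $p>2$, then $s=s'=2$. By Dvoretzky's theorem [21], for large $n$ there is a linear map $J$ from the space of Step 5 into $\mathbb R^n$ with
$$
\tfrac12\|u\|_2\le\|Ju\|_p\le\|u\|_2 .
$$
Use the losses $\mathcal L_i(J^\top\theta)$, whose gradients are $Jg_i$. Since $\|J^\top\theta\|_2\le\|\theta\|_q$, balls map into balls of the same radius, and neither the gap nor the smoothness constant grows. The lower bounds on the gradient norms and in (8) lose at most a factor $2$.

Finally, replace $\mathcal L_i(\theta)$ by $(3\delta\rho/\rho_0)\,\mathcal L_i(\rho_0\theta/\rho)$. Let $k$ be the largest odd integer with $c_2\lambda/16>\epsilon$, and let
$$
N=\Bigl\lfloor\frac{\rho_0\Delta}{120\,\delta\rho\lambda}\Bigr\rfloor .
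$$
For small $c$ and large $C$, we have $k\asymp\epsilon^{-s}$ and $N\asymp\Delta/(\rho\delta\epsilon)$. The gap is then at most $\Delta$, and the stated smoothness bound holds.

At a good query with $y\ge0$, both loss gradients have norm greater than $\delta$ throughout the $\rho$-ball. This excludes (b) and (c). Inequality (8) excludes (a). Since $Nk/8\asymp\Delta/(\rho\delta\epsilon^{1+s})$, Step 4 completes the proof. ∎

## Appendix B. Additional detail and proofs for Section 4

### B.1 Proof of Corollary 4.1

Suppose that $\theta_t$ is not $\epsilon$-Pareto-stationary and that $S(\theta_t)>\delta$. The first direction computed at $\theta_t$ has $r>\epsilon$ and $\nabla\mathcal L(\theta_t)^\top v\ge rS(\theta_t)$. Therefore
$$
\mathcal L(\theta_t)-\mathcal L(\theta_t-\rho v)\ge\rho r\delta-\tfrac\beta2\rho^{1+\alpha}=\rho r\delta-\tfrac12\rho\epsilon\delta\ge\tfrac12\rho r\delta .
$$
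The first trial is accepted, and its evaluation also serves for $\theta_{t+1}$. This can happen at most $2\Delta/(\rho\epsilon\delta)$ times. ∎

### B.2 Proof of Proposition 4.2

We use the following theorem of Carmon et al. [18]. There is an absolute constant $c_0>0$ such that, for all $M,D,\gamma>0$ and every randomized method, some function $f$ on a Euclidean space has these properties: $\nabla f$ is $M$-Lipschitz; $f(0)-\inf f\le D$; and, with probability at least $1/2$, the first $\lfloor c_0MD/\gamma^2\rfloor$ queries all have $\|\nabla f\|_2>\gamma$.

We also use an elementary fact. Suppose two gradients are positive multiples of $(0,-1)$ and $(u,a)$, with $a>0$. Their Chebyshev radius is $\sin(\vartheta/2)$, where $\tan\vartheta=\|u\|_2/a$. If this radius is at most $\epsilon\le1/4$, then
$$
\|u\|_2\le\frac{2\epsilon a}{1-2\epsilon^2}\le3\epsilon a. \tag{9}
$$

**Part 1.** Take $M=\beta$, $D=\Delta/2$ and $\gamma=12\epsilon\delta$. With $\chi$ from Appendix A.5 and $l=2\delta/\beta$, put
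$$
\mathcal L_1=f(x)+4\delta l\,\chi(y/l),\qquad\mathcal L_2=-2\delta l\,\chi(y/l).
$$
The total loss is $\beta$-smooth, and its gap is at most $\Delta/2+8\delta^2/\beta\le\Delta$. Dual-cone updates do not decrease $y$, and $\mathcal L_2(\theta)\le\mathcal L_2(0)$ means that $y\ge0$. At such points $\|\nabla\mathcal L\|_2\ge2\delta$. By (9), $\epsilon$-Pareto stationarity there forces $\|\nabla f(x)\|_2\le\gamma$. The cited theorem gives the bound.

**Part 2.** Take any $M\ge4$, with $D=1/2$ and $\gamma=1$. Put
$$
\mathcal L_1=\tfrac12(1-y)^2,\qquad\mathcal L_2=\frac{f(x)+y}M .
$$
Both losses and their sum are $1$-smooth, and the gap of the sum is at most $1$. The condition $\mathcal L_2(\theta)\le\mathcal L_2(0)$ forces $y\le1/2$. Hence
$$
\|\nabla\mathcal L\|_2\ge\tfrac12-\tfrac1M\ge\tfrac14>\delta .
$$
By (9), $\epsilon$-Pareto stationarity at such a point forces $\|\nabla f(x)\|_2\le1$. This requires $\Omega(M)$ evaluations, and $M$ is arbitrary. ∎

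### B.3 Proof of Corollary 4.3

If some $g_i$ vanishes at the returned point, the claim about gradients is immediate. Otherwise each element of the final set $U$ has one of the forms
$$
\frac{g_i(\theta)}{\|g_i(\theta)\|_p},\qquad\frac{g_i(x)}G,\qquad\frac1{mG}\sum_ig_i(x).
$$
Each is a nonnegative combination of gradients from the ball with total weight at least $1/G$. The same holds for the solution $w$ of (D). Dividing $w$ by its total weight gives a convex combination of norm at most $G\epsilon=\gamma$.

Since $\mathcal L$ is $m\beta$-smooth, the evaluation count follows from (2). ∎
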